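# Independent Q-Learning with Neural Networks in Zero-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a payoff-based, symmetric, and rational Q-learning algorithm for two-player zero-sum stochastic games in which each player trains its own neural network by stochastic gradient steps along a single trajectory. With wide two-layer ReLU networks, the last iterate has expected Nash gap at most $\epsilon$ in every game that satisfies a coverage and mixing condition. The state space may be continuous, and the rewards need only be measurable. We assume no Bellman completeness, no realizability, and no lower bound on a feature covariance. For Lipschitz games of fixed dimension, the width and the sample complexity are polynomial in $1/\epsilon$.

The new ingredient is an output layer obtained from the Moreau envelope of the negative entropy. It makes the joint temporal-difference error of the two players strongly monotone in the network outputs. This yields a bound for arbitrary features that depends only on how well they approximate equilibria. For the usual output layer, no efficient algorithm can satisfy such a bound, even with discount factor zero, unless noisy parities can be learned efficiently.

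## 1 Introduction

The simplest way to apply reinforcement learning to a competitive environment is to give each agent a deep Q-network (DQN) [Mnih et al., 2015] and let the agents play. Each agent sees the state and its own payoff, and ignores the other agent. For zero-sum stochastic games, the tabular theory of such independent learning is well developed. Much less is known under function approximation.

Chen et al. [2023] proposed a two-timescale variant of the DQN for this setting. Their algorithm is stated for any differentiable approximator, and their last-iterate bound is proved for linear ones under two conditions on the features. First, the feature covariance must have a smallest eigenvalue bounded away from zero. Second, the features must be Bellman complete: each player's class must contain its Bellman target against every policy that the opponent can represent.

Neither condition suits neural networks. The smallest eigenvalue tends to zero as the width grows. Completeness does not follow from universal approximation, because widening both networks also enlarges the set of targets that each must fit. This leaves the following question.

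> *Can two independent Q-learners with neural networks provably reach a Nash equilibrium, without assuming that their function classes are closed under each other's play?*

We show that they can, after a change to the output layer.

### 1.1 Main Contributions

**The Learning Dynamics.** A DQN outputs a vector $q$ and derives a policy $\pi$ from it. Our network instead outputs a centered version of $\pi+\mu q$, for a small $\mu>0$, and a fixed layer recovers both $q$ and $\pi$. The algorithm is temporal-difference (TD) learning with one stepsize, weight decay, and one target network.

**A Bound for Arbitrary Features.** Theorem 1 bounds the Nash gap of the last iterate for any pair of linear or nearly linear architectures. The features enter through one quantity, the regularized error with which they approximate the smoothed equilibria of the stage games. These equilibria do not depend on the opponent's architecture, so universal approximation applies to them.

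**Neural Networks.** Theorem 2 and Corollary 1 give the resulting guarantee for finite-width ReLU networks. To our knowledge, this is the first finite-sample Nash guarantee for payoff-based independent learning with neural networks in stochastic games.

**A Barrier for the Usual Output Layer.** Theorem 3 exhibits one-step games whose equilibrium $q$-functions are quadratic polynomials, but in which approximating an equilibrium is as hard as learning parity with noise (LPN). With one player, the same problem is linear regression.

Our neural result is in the lazy training regime [Chizat et al., 2019]. Its exponents are large, and we do not improve the known tabular rates.

### 1.2 Related Work

**Tabular Independent Learning.** Leslie and Collins [2005] introduced the probability-normalized TD update that we use, and Sayin et al. [2021] extended it to stochastic games. Last-iterate rates were obtained by Cai et al. [2023] and Chen et al. [2024], and improved to $\tilde O(t^{-1/4})$ by Zhang [2026].

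**Function Approximation in Games.** The closest work is Chen et al. [2023]. We take from it the target-network outer loop and the idea of tracking the sum of the two value estimates. That paper uses a Moreau envelope to build a Lyapunov function, which suggested placing one in the architecture. Cui et al. [2023], Wang et al. [2023], and Dai et al. [2024] study decentralized episodic learning under completeness assumptions. Wang et al. [2023, Appendix D] show that linear completeness against all policies makes a game essentially tabular. The neural analyses of Fan et al. [2020] and Ke et al. [2024] concern minimax Q-learning, which observes both actions.

**Monotone Operators.** The variable $\pi+\mu q$ is the parametrization of Minty [1962]. The resulting residual is a normal map in the sense of Robinson [1992], and monotonicity of suitably scaled normal maps was studied by Zhao and Li [2001]. Our approximation bound follows the Galerkin argument of Céa [1964]; see Bertsekas [2011] for its connection to TD learning. D'Orazio et al. [2025] and Patel and Vlatakis-Gkaragkounis [2025] train nonlinear models on problems assumed to be strongly monotone in the outputs. Our layer creates this structure for payoff-based Q-learning.

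**Computational Hardness.** Kane et al. [2022] proved hardness for linear optimal value functions over long horizons. Bai et al. [2020] used LPN for best responses to history-dependent opponents. Our lower bound needs neither a horizon nor an adversarial opponent.

**Outline.** Sections 2 and 3 describe the model and the algorithm. Section 4 states the results, and Section 5 proves the monotonicity property behind them. The remaining proofs are in the appendices.

## 2 Problem Formulation

The state space $\mathcal S$ is a Borel subset of the unit ball of $\mathbb R^n$. Player $i\in\{1,2\}$ has an action set $\mathcal A^i$ of size at most $A$, and $-i$ denotes its opponent. The discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$.

At state $S_k$, the players independently draw actions $A_k^1,A_k^2$. A measurable kernel then generates payoffs $R_k^1=-R_k^2\in[-1,1]$ and the next state. We write $R_i(s,a^i,a^{-i})$ for the mean payoff and $p(\cdot\mid s,a^1,a^2)$ for the transition law. Player $i$ observes only the states, its own actions, and its own payoffs.

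For a stationary joint policy $\pi$, let $P_\pi$ be the induced kernel on $\mathcal S$. Let $U^i(\pi^i,\pi^{-i})$ be the expected discounted payoff from an initial distribution $\rho_o$. Since $U^1+U^2=0$, the Nash gap is
$$\mathrm{NG}(\pi)=\sum_{i=1,2}\sup_{\hat\pi^i}U^i(\hat\pi^i,\pi^{-i})\in[0,2H].$$
The suprema range over all measurable policies, whether or not a network can represent them.

For bounded measurable $v$, let $\mathcal T^i(v)(s)$ be the matrix with entries $R_i(s,a^i,a^{-i})+\gamma\int v\,dp(\cdot\mid s,a^1,a^2)$. Let $\operatorname{val}$ denote the max-min value of a matrix. The contraction $v\mapsto\operatorname{val}\mathcal T^i(v)$ has a unique bounded measurable fixed point $v_*^i$, and $v_*^1+v_*^2=0$ [Shapley, 1953].

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_\rho$ the $L^2(\rho)$ norm. Dropping the player index means stacking the two players, as in $w=(w^1,w^2)$ and $\Phi_s=\operatorname{diag}(\Phi_s^1,\Phi_s^2)$.

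## 3 The Learning Dynamics

Fix a temperature $\tau\in(0,1/2]$ and a weight decay $\lambda\in(0,1]$. Set
$$\mu=\frac{\tau}{2A^2H^2},\qquad M=\sqrt{6H/\lambda}.$$
Let $\mathbf u$ be the uniform distribution on a player's actions. Policies are obtained from $q$-values by softmax with uniform exploration:
$$\sigma(q)=(1-\tau)\operatorname{softmax}(q/\tau)+\tau\mathbf u.$$

**Definition 1 (Moreau output layer).** The layer maps $y\in\mathbb R^{\mathcal A^i}$ to the unique pair $(q,\pi)$ such that
$$\pi=\sigma(q),\qquad y=\pi-\mathbf u+\mu q.\tag{1}$$
We call $y$ the *code* of $q$.

To see that the layer is well defined, note that $\sigma=\nabla f$ for the convex function $f(q)=(1-\tau)\tau\log\sum_ae^{q_a/\tau}+\tau\mathbf u^\top q$. Thus $q\mapsto y$ is the gradient of a smooth strongly convex function, hence a bijection. It sends $0$ to $0$.

Equivalently, $q$ is the gradient at $y+\mathbf u$ of the Moreau envelope $x\mapsto\min_\pi\{f^*(\pi)+\|x-\pi\|^2/(2\mu)\}$, where the conjugate $f^*$ is a rescaled negative entropy. Once the softmax normalizer is fixed, (1) separates into monotone scalar equations, so the layer can be evaluated by bisection.

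**Function Approximation.** Player $i$ has a model $y^i_{w^i}:\mathcal S\to\mathbb R^{\mathcal A^i}$ with weights $w^i\in\mathbb R^{d_i}$. We compare it with a linear model whose measurable feature matrices satisfy $\|\Phi_s^i\|\le1$. The *nonlinearity* $\kappa$ is the least number such that
$$\|\nabla_{w^i}y^i_{w^i}(s)-\Phi_s^i\|\le\kappa,\qquad \|y^i_{w^i}(s)-\Phi_s^iw^i\|\le\kappa M\tag{2}$$
for both players, all $s$, and all $\|w^i\|\le M$. Linear models have $\kappa=0$.

**Neural Networks.** Let $\bar s=(s,1)/\sqrt2$. Each player privately draws independent standard Gaussian vectors $g_1,\dots,g_N\in\mathbb R^{n+1}$ and uses
$$y_w(s,a)=\frac1{\sqrt{2N}}\sum_{j=1}^N\Big[\langle g_j+w^+_{a,j},\bar s\rangle_+-\langle g_j+w^-_{a,j},\bar s\rangle_+\Big].\tag{3}$$
This is a two-layer ReLU network with symmetric initialization, and $w$ is the displacement of its hidden weights. We take the ReLU derivative to be $\mathbf 1\{\cdot>0\}$, and we let $\Phi_s^i$ be the Jacobian at $w=0$.

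### 3.1 Q-Learning with a Moreau Output Layer

Let $(q^i_{t,k}(s),\pi^i_{t,k}(s))$ be the result of applying the layer to $y^i_{w^i_{t,k}}(s)$.

**Algorithm 1 (player $i$).** The inputs are $\tau,\lambda$, a stepsize $\alpha\in(0,1/2]$, and integers $K,T$. Set $w^i_{1,0}=0$ and $v_0^i=0$. For $t=1,\dots,T$:

1. For $k=0,\dots,K-1$, play $A_k^i\sim\pi^i_{t,k}(S_k)$, observe $R_k^i$ and $S_{k+1}$, and set
$$\Delta^i_{t,k}=R_k^i+\gamma v^i_{t-1}(S_{k+1})-q^i_{t,k}(S_k,A_k^i),$$
$$w^i_{t,k+1}=\operatorname{Proj}_M\Big((1-\alpha\lambda)w^i_{t,k}+\frac{\alpha\,\Delta^i_{t,k}}{\pi^i_{t,k}(A_k^i\mid S_k)}\nabla y^i_{w^i_{t,k}}(S_k,A_k^i)\Big).$$
2. Store $w^i_{t,K}$ as the target network. It defines $v_t^i(s)$ as $\pi^i_{t,K}(s)^\top q^i_{t,K}(s)$, clipped to $[-H,H]$.
3. Set $w^i_{t+1,0}=w^i_{t,K}$ and $S_0=S_K$.

Here $\operatorname{Proj}_M$ is the projection onto the Euclidean ball of radius $M$, which involves no unknown parameter of the game. The algorithm uses one trajectory, with no resets, communication, or shared randomness.

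**Connection to the DQN.** The TD error and the target network play their usual roles. The essential difference is that the TD error of $q$ multiplies the gradient of the code $y$. No second timescale is needed.

## 4 Last-Iterate Finite-Sample Analysis

We make one assumption, which concerns only the game.

**Assumption 1.** There are a probability measure $\rho$, a constant $C\ge1$, and an integer $k_0\ge1$ such that:

1. $\rho_o\le C\rho$, and $p(\cdot\mid s,a^1,a^2)\le C\rho$ for all $(s,a^1,a^2)$;
2. $P_\pi^{k_0}(s,\cdot)\ge\rho/C$ for every $s$ and every stationary joint policy $\pi$.

The transition conditions hold with $k_0=1$ when the transition densities are bounded above and away from zero. They also hold in any finite game where every deterministic stationary policy pair induces an irreducible aperiodic chain.

Throughout, $\Lambda$ denotes a quantity $c(AHCk_0)^c$, where the absolute constant $c$ may change between occurrences. We write $a\lesssim b$ for $a\le\Lambda b$.

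### 4.1 Arbitrary Features

Call a pair of payoff matrices $X=(X_1,X_2)$ *admissible* if its entries lie in $[-H,H]$ and the entries of $X_1+X_2^\top$ are at most $\tau/(2A)$ in absolute value. Section 5 shows that such a pair has a unique *smoothed equilibrium*, that is, a solution of $q^i=X_i\sigma(q^{-i})$ for $i=1,2$. Let $y^*(X)$ be its code.

Let $\mathcal V$ be the set of measurable pairs $v=(v^1,v^2)$, bounded by $H$, for which $X_v(s)=(\mathcal T^1(v^1)(s),\mathcal T^2(v^2)(s))$ is admissible at every state. Put $y_v^*(s)=y^*(X_v(s))$ and
$$\mathcal E(\lambda)=\sup_{v\in\mathcal V}\min_\theta\big\{\|\Phi\theta-y_v^*\|_\rho^2+\lambda\|\theta\|^2\big\}.\tag{4}$$
The functions $y_v^*$ do not depend on either player's architecture.

**Theorem 1.** *Suppose Assumption 1 holds and both players follow Algorithm 1. Let $z=k_0\lceil C\log(1/\alpha)\rceil$ and $K\ge2z$. For any pair of architectures,*
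$$\mathbb E[\mathrm{NG}(\pi_{T,K})]\lesssim\gamma^T+\tau+\frac{\mathcal E(\lambda)}{\tau^4}+\frac{Te^{-\alpha\lambda K}}{\tau^4\lambda}+\frac{Tz^2(\alpha+\kappa)}{\tau^8\lambda^{5/2}}.\tag{5}$$

The first three terms are the value-iteration error, the smoothing bias, and the approximation error. The last two come from the inner loop. The parameter $\lambda$ is chosen by the players, and no covariance eigenvalue appears.

For example, suppose the model is linear and each $y_v^*$ equals $\Phi\theta$ for some $\|\theta\|\le B$. Then $\mathcal E(\lambda)\le\lambda B^2$, and the sample complexity is polynomial in $B$, $\Lambda$, and $1/\epsilon$. This condition is different from Bellman completeness, so we do not claim that Theorem 1 contains the theorem of Chen et al. [2023].

In one-step games, the weights converge even when the features are poor. This parallels the theorem of Tsitsiklis and Van Roy [1997] for policy evaluation.

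**Proposition 1.** *Suppose Assumption 1 holds, $\gamma=0$, and the transitions do not depend on the actions. For any linear features there is a point $w^\circ$, independent of $\alpha$, such that for $K\ge2z$,*
$$\mathbb E\|w_{1,K}-w^\circ\|^2\lesssim\frac{e^{-\alpha\lambda K}}\lambda+\frac{z^2\alpha}{\tau^4\lambda^{5/2}}.$$
*The joint policy defined by $w^\circ$ has Nash gap $\lesssim\tau+\sqrt{\mathcal E(\lambda)}/\tau$.*

### 4.2 Neural Networks

Call the game *$L$-Lipschitz*, with $L\ge1$, if for all states and actions,
$$|R_1(s,a^1,a^2)-R_1(s',a^1,a^2)|+\|p(\cdot\mid s,a^1,a^2)-p(\cdot\mid s',a^1,a^2)\|_1\le L\|s-s'\|.$$
We write $c_n$ for constants that depend only on $n$.

**Theorem 2.** *In the setting of Theorem 1, let both players use the network (3). There is a function $\mathcal E_\infty$, determined by the game and $\tau$, with $\mathcal E_\infty(\lambda)\to0$ as $\lambda\to0$, such that*
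$$\mathbb E[\mathrm{NG}(\pi_{T,K})]\lesssim\gamma^T+\tau+\frac{\mathcal E_\infty(\lambda)}{\tau^4}+\frac{Te^{-\alpha\lambda K}}{\tau^4\lambda}+\frac{Tz^2}{\tau^8\lambda^{5/2}}\Big(\alpha+\Big(\frac n{\lambda N}\Big)^{1/6}\Big).\tag{6}$$
*The expectation includes the initialization. If the game is $L$-Lipschitz, then $\mathcal E_\infty(\lambda)\lesssim c_nL^2\tau^{-2}\lambda^{1/(n+2)}$.*

**Corollary 1.** *Suppose Assumption 1 holds, and let $\epsilon\in(0,1)$.*

1. *There are a finite width and a choice of parameters for which $\mathbb E[\mathrm{NG}(\pi_{T,K})]\le\epsilon$.*
2. *For an $L$-Lipschitz game, the width $N$ and the number of samples $TK$ can be taken at most $c_n(\Lambda L/\epsilon)^{O(n)}$.*
3. *(Rationality.) Against any fixed measurable stationary opponent, there are a width and parameters for which a player's last iterate is an $\epsilon$-best response in expectation.*

### 4.3 A Barrier for the Usual Output Layer

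One might hope for a version of Theorem 1 in which the features only need to approximate the equilibrium $q$-functions. The next result rules this out.

In $\mathrm{LPN}_n$, one must recover $\omega\in\{0,1\}^n$ from independent samples $(s,(-1)^{\langle s,\omega\rangle}\xi)$. Here $s$ is uniform on $\{0,1\}^n$, and $\xi$ is an independent sign with mean $1/2$. The problem is widely conjectured to have no polynomial-time algorithm; Blum et al. [2003] solve it in time $2^{O(n/\log n)}$.

**Theorem 3.** *Let $n$ be odd and sufficiently large, and let $\tau\in[0,n^{-7}]$ be a rational number of polynomial bit length. There is a family of games with $\gamma=0$, independent uniform states in $\{0,1\}^n$, and actions $\{0,\dots,n\}$, with the following properties.*

1. *Each game has a polynomial $q(s,a)$ of degree two, with coefficients in $[-1,1]$, that represents both players' equilibrium $q$-functions. For $\tau=0$, they equal $q$ at the unique Nash equilibrium. For $\tau>0$, they are uniformly within $2^{-n}$ of $q$ at the smoothed equilibrium.*
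2. *Suppose an algorithm controls both players along a trajectory and, in every game of the family, outputs with probability at least $2/3$ a joint policy with Nash gap at most $2^{-10}n^{-4}$. If running it and sampling an action from its output each take time at most $\mathsf T$, then $\mathrm{LPN}_n$ can be solved with probability at least $1/2$ in time $\mathsf T\cdot\operatorname{poly}(n)$.*

After rescaling the states, these games satisfy Assumption 1 with $C=k_0=1$. Take the normalized monomials of degree at most two as features, and replace codes by $q$-functions in (4). The resulting error is at most $(4^{-n}+\lambda)\operatorname{poly}(n)$. Any efficient algorithm satisfying the corresponding version of (5) would therefore solve LPN in polynomial time.

## 5 Construction of the Output Layer

Fix an admissible pair $X$, and write $X\pi=(X_1\pi^2,X_2\pi^1)$. Up to sign, the players' mean TD errors form the vector $G=q-X\pi$. A model with output $y=\Phi w$ moves its weights in the direction $-\Phi^\top G$. Write $\delta$ for the difference of a quantity at two points. Then
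$$\langle\delta w,\Phi^\top\delta G\rangle=\langle\delta y,\delta G\rangle.$$
So if $G$ is monotone in the output $y$, the update is monotone in the weights for every $\Phi$.

The usual choice $y=q$ gives $\|\delta q\|^2-\langle\delta q,X\delta\pi\rangle$. The second term can have order $\|\delta q\|^2/\tau$, and the zero-sum structure does not cancel it. The choice $y=\pi$ does give cancellation, since $\langle\delta\pi,X\delta\pi\rangle=0$ in a zero-sum game. However, it confines the output to a simplex and does not determine $q$. The code (1) keeps the cancellation and removes both defects.

For a joint code $y$ with decoded pair $(q,\pi)$, define $G_X(y)=q-X\pi$. Let $m=\mu/8$.

**Proposition 2.** *For any two joint codes, $\|\delta\pi\|\le\|\delta y\|$ and $\|\delta q\|\le\|\delta y\|/\mu$. If $X$ is admissible, then*
$$\langle\delta y,\delta G_X\rangle\ge m\big(\|\delta y\|^2+\|\delta G_X\|^2\big).\tag{7}$$
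*Consequently $m\|\delta y\|\le\|\delta G_X\|\le\|\delta y\|/m$, and $G_X$ has a unique zero $y^*(X)$. Moreover, $\|y^*(X)\|\le2$, and for admissible $X,X'$,*
$$\|y^*(X)-y^*(X')\|\le\frac{\sqrt{2A}}m\|X-X'\|_{\max},\tag{8}$$
*where $\|\cdot\|_{\max}$ is the largest absolute entry.*

*Proof.* The Hessian of $f$ lies between $0$ and $I/\tau$. Hence $\delta\pi=B\,\delta q$ for a symmetric matrix $0\preceq B\preceq I/\tau$, and so
$$\langle\delta\pi,\delta q\rangle\ge\tau\|\delta\pi\|^2.$$
Since $\delta y=\delta\pi+\mu\,\delta q$, we get $\|\delta y\|^2\ge\|\delta\pi\|^2+\mu^2\|\delta q\|^2$. This proves the first claim.

Next, expand
$$\langle\delta y,\delta G_X\rangle=\langle\delta\pi,\delta q\rangle+\mu\|\delta q\|^2-(\delta\pi^1)^\top(X_1+X_2^\top)\delta\pi^2-\mu\langle\delta q,X\delta\pi\rangle.$$
Admissibility gives $\|X_1+X_2^\top\|\le\tau/2$, so the third term is at most $\frac\tau4\|\delta\pi\|^2$ in absolute value. It also gives $\|X\delta\pi\|\le AH\|\delta\pi\|$. By the choice of $\mu$, the fourth term is at most $\frac\mu2\|\delta q\|^2+\frac\tau4\|\delta\pi\|^2$ in absolute value. Thus
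$$\langle\delta y,\delta G_X\rangle\ge W/2,\qquad W:=\tau\|\delta\pi\|^2+\mu\|\delta q\|^2.$$
On the other hand,
$$\|\delta y\|^2\le2\|\delta\pi\|^2+2\mu^2\|\delta q\|^2\le\frac{2W}\mu,\qquad\|\delta G_X\|^2\le2\|\delta q\|^2+2A^2H^2\|\delta\pi\|^2\le\frac{2W}\mu.$$
This proves (7), and Cauchy–Schwarz gives the two-sided bound.

A Lipschitz strongly monotone map has a unique zero. At that zero $\|q\|_\infty\le H$, so $\|y^*\|\le\sqrt2(1+\mu\sqrt AH)\le2$. Finally, $\|G_X(y^*(X'))\|\le\sqrt{2A}\|X-X'\|_{\max}$, which gives (8). ∎

The term $\|\delta G_X\|^2$ in (7) turns an approximation error into a bound on the TD residual. The term $\|\delta y\|^2$ absorbs the dependence of the state distribution on the policies. Together they make the Euclidean distance in weight space a Lyapunov function, as Lemma 3 shows.

## 6 Conclusion

With a Moreau output layer, independent Q-learning needs only to approximate the equilibria of the stage games. Wide networks can do this in every game satisfying Assumption 1. The same principle fails for the usual output layer if LPN is hard. It remains open to allow feature learning, to replace Assumption 1 by active exploration, and to find the optimal exponents.

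# Appendices

## A Proof of Theorem 1 and Proposition 1

### A.1 Notation

Let $\|h\|_*$ be the supremum of $\int|h|\,d\nu$ over probability measures $\nu\le C\rho$. It satisfies $\|h\|_*\le\min\{\|h\|_\infty,\sqrt C\|h\|_\rho\}$. Assumption 1 gives, at every state,
$$\|\mathcal T^i(v)-\mathcal T^i(v')\|_{\max}\le\gamma\|v-v'\|_*,\qquad\|\mathcal T^1(v^1)+\mathcal T^2(v^2)^\top\|_{\max}\le\gamma\|v^1+v^2\|_*.\tag{9}$$
Define
$$\mathcal L_{\rm sum}(t)=\|v_t^1+v_t^2\|_*,\qquad\mathcal L_v(t)=\max_i\|v_t^i-v_*^i\|_*,$$
and let $r_t(s)=\|q_{t,K}(s)-X_{v_{t-1}}(s)\pi_{t,K}(s)\|$ be the residual after loop $t$. Call loop $t$ *accurate* if $\|r_t\|_*\le\tau/(4AH)$.

### A.2 Analysis of the Outer Loop

**Lemma 1.** *If loops $1,\dots,t$ are accurate, then $v_t\in\mathcal V$. If all $T$ loops are accurate, then*
$$\mathrm{NG}(\pi_{T,K})\le4H^2\big(\gamma^T+(7H+2\log A)\tau\big).$$

*Proof.* Fix $t$ and a state. Write $X=X_{v_{t-1}}(s)$ and $\pi=\pi_{t,K}(s)$, and put
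$$\bar v^i=(\pi^i)^\top X_i\pi^{-i},\qquad b^i=\max_a(X_i\pi^{-i})_a.$$
The entries of $X$ are bounded by $1+\gamma H=H$. Clipping therefore cannot increase the distance to $\bar v^i$, and $|v_t^i-\bar v^i|\le r_t$. By (9), $|\bar v^1+\bar v^2|\le\gamma\mathcal L_{\rm sum}(t-1)$. Hence an accurate loop satisfies
$$\mathcal L_{\rm sum}(t)\le\gamma\mathcal L_{\rm sum}(t-1)+\tau/(2AH).$$
Since $\mathcal L_{\rm sum}(0)=0$, induction gives $\mathcal L_{\rm sum}(t)\le\tau/(2A)$. Together with (9), this proves the first claim.

The distribution $\operatorname{softmax}(q^i/\tau)$ is $(\tau\log A)$-optimal for the payoff vector $q^i$. Replacing $q^i$ by $X_i\pi^{-i}$ costs at most $2r_t$, and uniform exploration costs at most $2\tau H$. With $\epsilon_0=\tau(\log A+2H)$, we obtain
$$0\le b^i-\bar v^i\le2r_t+\epsilon_0.\tag{10}$$
We also have $b^i\ge\operatorname{val}X_i$ and, by (9), $\operatorname{val}X_1+\operatorname{val}X_2\ge-\gamma\mathcal L_{\rm sum}(t-1)$. Summing (10) over the players gives
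$$0\le b^i-\operatorname{val}X_i\le\Gamma_t:=4r_t+2\epsilon_0+2\mathcal L_{\rm sum}(t-1).\tag{11}$$

Both $\bar v^i$ and $\operatorname{val}X_i$ lie in $[b^i-\Gamma_t,b^i]$. Consequently $|v_t^i-v_*^i|\le r_t+\Gamma_t+\gamma\mathcal L_v(t-1)$. If all loops are accurate, then $\|r_t+\Gamma_t\|_*\le\epsilon_1:=2\epsilon_0+3\tau$, and so
$$\mathcal L_v(t)\le H\gamma^t+H\epsilon_1.$$

Now let player $i$ use any policy $\hat\pi^i$ against $\pi^{-i}_{T,K}$. By telescoping,
$$U^i(\hat\pi^i,\pi^{-i}_{T,K})-\int v_*^i\,d\rho_o=\sum_{k\ge0}\gamma^k\,\mathbb E\big[R_k^i+\gamma v_*^i(S_{k+1})-v_*^i(S_k)\big].$$
By (9) and (11), the conditional mean of the bracket is at most $\Gamma_T(S_k)+2\gamma\mathcal L_v(T-1)$. Every $S_k$ has law at most $C\rho$. The sum is therefore at most
$$H\big(\epsilon_1+2\gamma\mathcal L_v(T-1)\big)\le2H^2(\gamma^T+\epsilon_1).$$
Add the bounds for the two players, and use $v_*^1+v_*^2=0$ and $\epsilon_1\le(7H+2\log A)\tau$. ∎

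### A.3 Analysis of the Inner Loop

Fix $v\in\mathcal V$, drop the index $t$, and write $G_s=G_{X_v(s)}$. The initial state is arbitrary. The initial weights are arbitrary in $\mathcal W$, the product of the two balls of radius $M$.

#### A.3.1 The State Distribution

**Lemma 2.** *Each $P_\pi$ has a unique stationary distribution $d_\pi\rho$, with $1/C\le d_\pi\le C$. Every signed measure $\xi$ of total mass zero satisfies*
$$\|\xi P_\pi^j\|_1\le(1-1/C)^{\lfloor j/k_0\rfloor}\|\xi\|_1.\tag{12}$$
*Moreover, $\|d_\pi-d_{\pi'}\|_{L^\infty(\rho)}\le L_d\|\pi-\pi'\|_\rho$, where $L_d=2k_0C^3\sqrt{2A}$.*

*Proof.* The kernel $P_\pi^{k_0}-\rho/C$ is nonnegative and has mass $1-1/C$. This gives (12), and hence the existence and uniqueness of a stationary distribution $\nu$. The density bounds follow from $\nu=\nu P_\pi=\nu P_\pi^{k_0}$.

Let $\nu'$ be stationary for $\pi'$, and put $\xi=\nu(P_\pi-P_{\pi'})$ and $e=C\sqrt{2A}\|\pi-\pi'\|_\rho$. Since $\int\sum_i\|\pi^i-\pi'^i\|_1\,d\nu\le e$, we have $\|\xi\|_1\le e$ and $|\xi|\le Ce\rho$. Also,
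$$\nu-\nu'=\xi+(\nu-\nu')P_{\pi'}.$$
Iterating this identity and using (12) gives $\|\nu-\nu'\|_1\le k_0Ce$. Using the identity once more gives $|\nu-\nu'|\le(Ce+k_0C^2e)\rho$. ∎

#### A.3.2 The Mean Dynamics

Let $\pi_w$ be the joint policy decoded from the linear output $\Phi_sw$, and let $d_w=d_{\pi_w}$. Proposition 2 and Lemma 2 give
$$\|d_w-d_{w'}\|_{L^\infty(\rho)}\le L_d\|\Phi(w-w')\|_\rho.\tag{13}$$
Define
$$F(w,s)=\Phi_s^\top G_s(\Phi_sw)+\lambda w,\qquad\bar F(w)=\int F(w,s)\,d_w(s)\,\rho(ds).$$

**Lemma 3.** *The map $\bar F$ has a zero $w^\circ$ with $\|w^\circ\|\le M$. Its residual $G^\circ(s)=G_s(\Phi_sw^\circ)$ satisfies*
$$\|G^\circ\|_\rho\le C\sqrt{\mathcal E(\lambda)}/m.\tag{14}$$
*Suppose that $\mathcal E(\lambda)\le m^4/(C^4L_d^2)$, or that the transitions do not depend on the actions. Then for every $w$,*
$$\langle w-w^\circ,\bar F(w)\rangle\ge\lambda\|w-w^\circ\|^2.\tag{15}$$

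*Proof.* Monotonicity of $\sigma$ gives $\langle\pi^i-\mathbf u,q^i\rangle\ge0$. Hence, for any joint code $y$,
$$\langle y,G_s(y)\rangle=\sum_i\langle\pi^i-\mathbf u+\mu q^i,\ q^i-X_i\pi^{-i}\rangle\ge-\sum_i\Big(2H+\frac\mu4\|X_i\pi^{-i}\|^2\Big)\ge-5H.$$
On the sphere $\|w\|=M$, it follows that $\langle w,\bar F(w)\rangle\ge\lambda M^2-5H>0$. The map $\bar F$ is continuous by (13), so Brouwer's theorem gives a zero $w^\circ$ in the ball.

Write $d^\circ=d_{w^\circ}$ and fix any $\theta$. Since $G_s(y_v^*(s))=0$, inequality (7) and Young's inequality give
$$\begin{aligned}0&=\langle w^\circ-\theta,\bar F(w^\circ)\rangle\\&=\int\big(\langle\Phi w^\circ-y_v^*,G^\circ\rangle+\langle y_v^*-\Phi\theta,G^\circ\rangle\big)d^\circ\,d\rho+\lambda\langle w^\circ-\theta,w^\circ\rangle\\&\ge\int\Big(\frac m2\|G^\circ\|^2-\frac1{2m}\|y_v^*-\Phi\theta\|^2\Big)d^\circ\,d\rho-\frac\lambda4\|\theta\|^2.\end{aligned}$$
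Using $1/C\le d^\circ\le C$ and minimizing over $\theta$ proves (14).

Finally, put $\delta y=\Phi(w-w^\circ)$. Subtracting $\bar F(w^\circ)=0$,
$$\langle w-w^\circ,\bar F(w)\rangle=\int\langle\delta y,G(\Phi w)-G^\circ\rangle d_w\,d\rho+\int\langle\delta y,G^\circ\rangle(d_w-d^\circ)\,d\rho+\lambda\|w-w^\circ\|^2.$$
The first integral is at least $(m/C)\|\delta y\|_\rho^2$ by (7). The second is at least $-L_d\|G^\circ\|_\rho\|\delta y\|_\rho^2$ by (13). Under the condition on $\mathcal E(\lambda)$, (14) shows that their sum is nonnegative. If the transitions do not depend on the actions, the second integral is zero. ∎

#### A.3.3 The Stochastic Iterates

**Lemma 4.** *If (15) holds, $\kappa\le1$, and $K\ge2z$, then*
$$\mathbb E\|w_K-w^\circ\|^2\lesssim\mathcal R:=\frac{e^{-\alpha\lambda K}}\lambda+\frac{z^2(\alpha+\kappa)}{\tau^4\lambda^{5/2}}.$$

*Proof.* Write the joint update as $w_{k+1}=\operatorname{Proj}_{\mathcal W}(w_k-\alpha\hat F_k)$. Let $\mathcal F_k$ be the history before the actions of step $k$, including $S_k$ and $w_k$. The two actions are conditionally independent, and the normalization cancels each player's own action probability. Thus
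$$\mathbb E[\hat F_k\mid\mathcal F_k]=\nabla y_{w_k}(S_k)^\top G_{S_k}(y_{w_k}(S_k))+\lambda w_k.$$

We have $M\ge1$ and $1/m\lesssim1/\tau$, and every action has probability at least $\tau/A$. On $\mathcal W$, both the actual and the linear outputs have norm $O(M)$. By Proposition 2, their $q$-values and residuals have norm $\lesssim M/\tau$. Using (2), we obtain
$$\|F(w,s)\|\lesssim\frac M\tau,\qquad\|\hat F_k\|\lesssim\frac M{\tau^2},\qquad\big\|\mathbb E[\hat F_k\mid\mathcal F_k]-F(w_k,S_k)\big\|\lesssim\frac{\kappa M}\tau.\tag{16}$$
The map $F(\cdot,s)$ has Lipschitz constant $\lesssim1/\tau$. By (13), $\bar F$ has Lipschitz constant $\lesssim M/\tau$ on $\mathcal W$. Define
$$\zeta_w(s)=\langle w-w^\circ,F(w,s)-\bar F(w)\rangle.$$
On $\mathcal W$, both its absolute value and its Lipschitz constant in $w$ are $\lesssim M^2/\tau$. Also, $\int\zeta_wd_w\,d\rho=0$.

We control the Markovian noise by conditioning $z$ steps back, as in Bhandari et al. [2018] and Srikant and Ying [2019]. Fix $k\ge z$, and put $w=w_{k-z}$ and $P=P_{\pi_w}$. For $k-z\le j\le k$, (16) gives $\|w_j-w\|\lesssim z\alpha M/\tau^2$. At every state, the policy played at step $j$ therefore differs from $\pi_w$ by $\lesssim\eta$, where
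$$\eta=z\alpha M/\tau^2+\kappa M.$$
It follows that, for $k-z\le j<k$,
$$\big|\mathbb E[(P^{k-j-1}\zeta_w)(S_{j+1})\mid\mathcal F_j]-(P^{k-j}\zeta_w)(S_j)\big|\lesssim\eta M^2/\tau.$$
By (12) and the choice of $z$, we also have $\|P^z\zeta_w\|_\infty\le2\alpha\|\zeta_w\|_\infty$. Summing over $j$ and then replacing $w$ by $w_k$ gives
$$|\mathbb E\,\zeta_{w_k}(S_k)|\lesssim(z\eta+\alpha)M^2/\tau\lesssim z^2(\alpha+\kappa)M^3/\tau^3.\tag{17}$$

The projection is nonexpansive and fixes $w^\circ$. Expanding the square and applying (15), (16), and (17), we get for $k\ge z$
$$\mathbb E\|w_{k+1}-w^\circ\|^2\le(1-2\alpha\lambda)\,\mathbb E\|w_k-w^\circ\|^2+\Lambda\alpha z^2(\alpha+\kappa)M^3/\tau^4.$$
Iterate from $k=z$. The claim follows from $K-z\ge K/2$ and $\|w_z-w^\circ\|^2\lesssim M^2\lesssim1/\lambda$. ∎

### A.4 Combining the Two Loops

*Proof of Theorem 1.* Since $\mathrm{NG}\le2H$, the bound (5) is trivial if $\kappa>1$ or $\mathcal E(\lambda)>\tau^4/\Lambda$. We may therefore assume that $\kappa\le1$, that (15) holds, and, by (14), that $\sqrt C\|G^\circ\|_\rho\le\tau/(8AH)$, for every $v\in\mathcal V$.

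Condition on a history in which loops $1,\dots,t-1$ are accurate. Then $v_{t-1}\in\mathcal V$ by Lemma 1, so Section A.3 applies to loop $t$. Proposition 2 and (2) give
$$\|r_t\|_*\le\frac\tau{8AH}+\frac{\sqrt C}m\big(\|w_{t,K}-w^\circ\|+\sqrt2\kappa M\big).$$
By Lemma 4 and $\kappa^2M^2\lesssim\mathcal R$, the term in parentheses has second moment $\lesssim\mathcal R$. By Markov's inequality, loop $t$ is inaccurate with conditional probability $\lesssim\mathcal R/\tau^4$.

Summing over the first inaccurate loop, the probability that any loop is inaccurate is $\lesssim T\mathcal R/\tau^4$. On that event use $\mathrm{NG}\le2H$, and otherwise use Lemma 1. ∎

*Proof of Proposition 1.* Here (15) holds for all features, so Lemma 4 gives the first claim. Inequality (10) holds for any joint code together with its residual. Applied at $w^\circ$, it bounds the Nash gap by $2\epsilon_0+4\sqrt C\|G^\circ\|_\rho$. Now use (14). ∎

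## B Proof of Theorem 2 and Corollary 1

### B.1 Linearization

The following count of activation changes is standard in the lazy regime [Du et al., 2019].

**Lemma 5.** *For the network (3), $\mathbb E\kappa=O\big((M^2/N)^{1/6}+(n/N)^{1/4}\big)$.*

*Proof.* It suffices to treat one player. For $h>0$, let
$$Z=\sup_s\frac1N\#\{j:|\langle g_j,\bar s\rangle|\le h\|\bar s\|\}.$$
Each slab in this definition has Gaussian measure at most $h$, and slabs have VC dimension $O(n)$. For a class of VC dimension $V$, the expected uniform deviation of the empirical measure is $O(\sqrt{V/N})$ [Vershynin, 2018, Theorem 8.3.23]. Hence $\mathbb EZ\le h+O(\sqrt{n/N})$.

A neuron outside the slab changes its activation at $s$ only if its weight moves by more than $h$. When $\|w\|\le M$, at most $M^2/h^2$ neurons move that far. Each row of $\nabla y_w(s)-\Phi_s$ therefore has squared norm at most $Z+M^2/(2Nh^2)$. Different rows involve disjoint weights, so the same bound holds for the squared operator norm. Integrating along the segment from $0$ to $w$ gives the second inequality in (2). Take $h=(M^2/N)^{1/3}$. ∎

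### B.2 Approximation of the Equilibria

Let $\phi_g(s)=\mathbf 1\{\langle g,\bar s\rangle>0\}\bar s$. Let $\mathsf K_N$ and $\mathsf K$ be the integral operators on $L^2(\rho)$ with kernels $N^{-1}\sum_j\langle\phi_{g_j}(s),\phi_{g_j}(s')\rangle$ and $\mathbb E_g\langle\phi_g(s),\phi_g(s')\rangle$.

For a bounded operator $\Psi$ from a Hilbert space into $L^2(\rho)$, the ridge regression identity reads
$$\min_\theta\{\|\Psi\theta-h\|_\rho^2+\lambda\|\theta\|^2\}=\lambda\langle h,(\Psi\Psi^*+\lambda)^{-1}h\rangle_\rho.\tag{18}$$
For each output coordinate of the linearized network, $\Psi\Psi^*=\mathsf K_N$. Define
$$\mathcal E_\infty(\lambda)=\sup_{v\in\mathcal V}\sum_h\lambda\langle h,(\mathsf K+\lambda)^{-1}h\rangle_\rho,$$
where $h$ runs over the coordinates of $y_v^*$.

The kernel summands are bounded by one, so the Hilbert–Schmidt norm gives $\mathbb E\|\mathsf K_N-\mathsf K\|\le N^{-1/2}$. The two resolvents differ in norm by at most $\|\mathsf K_N-\mathsf K\|/\lambda^2$. Since $\|y_v^*\|_\rho\le2$, summing over the players gives
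$$\mathbb E\,\mathcal E(\lambda)\le\mathcal E_\infty(\lambda)+\frac8{\lambda\sqrt N}.\tag{19}$$

**Lemma 6.** *Under Assumption 1, $\mathcal E_\infty(\lambda)\to0$ as $\lambda\to0$.*

*Proof.* We first show that $\{y_v^*:v\in\mathcal V\}$ is relatively compact in $L^2(\rho)$. Any sequence in $\mathcal V$ has a weakly convergent subsequence. Each transition law has a bounded density, so $X_v(s)$ converges along this subsequence for every $s$. By (8), so does $y_v^*(s)$. Dominated convergence gives convergence in $L^2(\rho)$.

Next, $\mathsf K$ is injective. If $\mathsf Kh=0$, then $\int h\phi_g\,d\rho=0$ for almost every $g=(g',g'')\in\mathbb R^n\times\mathbb R$. The last coordinate shows that the signed measure $h\rho$ vanishes on almost every half-space $\{\langle g',s\rangle>-g''\}$. For almost every $g'$, its image under $s\mapsto\langle g',s\rangle$ is therefore zero. Its Fourier transform then vanishes identically, so $h=0$.

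By the spectral theorem, the operators $\lambda(\mathsf K+\lambda)^{-1}$ converge strongly to zero. Their norms are at most one, so the convergence is uniform on relatively compact sets. ∎

The quantitative version uses a Fourier representation in the style of Barron [1993] and Ji et al. [2020].

**Lemma 7.** *In an $L$-Lipschitz game, $\mathcal E_\infty(\lambda)\lesssim c_nL^2\tau^{-2}\lambda^{1/(n+2)}$.*

*Proof.* By (8), each coordinate $h$ of $y_v^*$ is $\ell$-Lipschitz for some $1\le\ell\lesssim L/\tau$, and $|h|\le2$. Extend it to an $O(\ell)$-Lipschitz function on $\mathbb R^n$, bounded by $2$ and supported in the ball of radius $2$.

Fix a real Schwartz function $\chi$ of integral one whose Fourier transform is supported in the unit ball. For $\Omega\ge1$, let $h_\Omega=h*\Omega^n\chi(\Omega\,\cdot)$. Then $\|h-h_\Omega\|_\infty\le c_n\ell/\Omega$. The Fourier transform of $h_\Omega$ is bounded by $c_n$ and supported in the ball of radius $\Omega$. Fourier inversion in polar coordinates gives
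$$h_\Omega(s)=\mathbb E_e\,\psi_e(\langle e,s\rangle),\qquad|\psi_e|,\ |\psi_e'|\le c_n\Omega^{n+1},$$
where $e$ is uniform on the unit sphere and each $\psi_e$ is real.

Let $J_e$ equal $\psi_e(-1)$ on $[-2,-1)$, equal $\psi_e'$ on $[-1,1]$, and vanish elsewhere. Then $\psi_e(x)=\int J_e(b)\mathbf 1\{x>b\}\,db$ for $|x|\le1$.

For Gaussian $g=(g',g'')$, the variables $e=g'/\|g'\|$ and $b=-g''/\|g'\|$ are independent, and $b$ has a continuous positive density $\varpi$. Let $\theta(g)\in\mathbb R^{n+1}$ have last coordinate $\sqrt2J_e(b)/\varpi(b)$ and all other coordinates zero. On the unit ball,
$$h_\Omega(s)=\mathbb E_g\langle\theta(g),\phi_g(s)\rangle,\qquad\|\theta(g)\|\le c_n\Omega^{n+1}.$$
Apply (18) to $\Psi\theta=\mathbb E_g\langle\theta(g),\phi_g\rangle$, for which $\Psi\Psi^*=\mathsf K$. This gives
$$\lambda\langle h,(\mathsf K+\lambda)^{-1}h\rangle_\rho\le c_n\big(\ell^2\Omega^{-2}+\lambda\Omega^{2n+2}\big).$$
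Take $\Omega=\lambda^{-1/(2n+4)}$ and sum over the at most $2A$ coordinates. ∎

### B.3 Choosing the Parameters

*Proof of Theorem 2.* If $N<n/\lambda$, then (6) is trivial. Otherwise, apply Theorem 1 conditionally on the initialization, and take expectations using Lemma 5 and (19). The extra term in (19) is absorbed by the last term of (6). Lemmas 6 and 7 give the claims about $\mathcal E_\infty$. ∎

*Proof of Corollary 1.* Take $\tau=\epsilon/\Lambda$ and $T=\lceil H\log(1/\tau)\rceil$. Choose $\lambda$ with $\mathcal E_\infty(\lambda)\le\tau^5$, and then $\alpha$ with $Tz^2\alpha\le\tau^9\lambda^{5/2}$. Finally, take
$$K\ge\max\Big\{2z,\ \frac1{\alpha\lambda}\log\frac T{\tau^5\lambda}\Big\},\qquad N\ge\frac n{\lambda\alpha^6}.$$
Each term of (6) is at most $2\tau$, which proves part 1.

These choices can be made polynomial in $\Lambda$, $n$, $1/\epsilon$, and $1/\lambda$. In a Lipschitz game, Lemma 7 allows $\lambda=(\tau^7/(c_n\Lambda L^2))^{n+2}$, which proves part 2.

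For part 3, absorb the opponent's policy into the environment, and replace the opponent by a fictitious learner with one action. The new game satisfies Assumption 1, and the fictitious learner does not affect play. Its Nash gap is exactly the real player's suboptimality, so part 1 applies. ∎

## C Proof of Theorem 3

**The Games.** Let $\beta=1/(64n^4)$. For a secret $\omega\in\{0,1\}^n$, let $a_s=\langle s,\omega\rangle\in\{0,\dots,n\}$, computed over the integers. Define
$$q(s,a)=-\beta(a-a_s)^2+\frac{\tau\beta}{n+1}\sum_{a'=0}^n(a'-a_s)^2,\qquad\psi(s,a)=\frac{(-1)^{a-a_s}}{1-\tau}.$$
The function $q$ is a polynomial of degree two in $(s,a)$ with coefficients in $[-1,1]$. Player 1 receives a reward in $\{-1,1\}$ with mean
$$R_1(s,a,b)=q(s,a)\psi(s,b)-\psi(s,a)q(s,b).$$
This matrix is antisymmetric, so both players have the same payoff matrix $R(s)$.

**The Equilibria.** Let $\bar\pi(s)$ be the mixture that plays $a_s$ with probability $1-\tau$ and a uniform action otherwise. By construction, $\bar\pi^\top q=0$. The number of actions is even, so $\psi$ has mean zero under the uniform distribution, and $\bar\pi^\top\psi=1$. Therefore
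$$R(s)\bar\pi(s)=q(s).\tag{20}$$

For $\tau=0$, (20) shows that $a_s$ is the unique best response to itself. Hence $(a_s,a_s)$ is the unique Nash equilibrium, and both $q$-functions equal $q$.

For $\tau>0$, the action $a_s$ maximizes $q(s,\cdot)$ with margin $\beta$, so $\|\sigma(q(s))-\bar\pi(s)\|_1\le2ne^{-\beta/\tau}$. By (20), the residual $G$ at the code of $(q,q)$ has norm at most $\operatorname{poly}(n)e^{-\beta/\tau}$. By Proposition 2, the smoothed equilibrium $q$-functions are within $\operatorname{poly}(n)\tau^{-2}e^{-\beta/\tau}$ of $q$. Since $\beta/\tau\ge n^3/64$, this is at most $2^{-n}$ for large $n$. Part 1 follows.

**Simulation from LPN Samples.** We shift an LPN input in order to multiply its label by secret signs, a device from Applebaum et al. [2009]. Put $x_0=1$ and $x_j=(-1)^{\omega_j}$. Then
$$a-a_s=\Big(a-\frac12\sum_{j=1}^ns_j\Big)x_0+\sum_{j=1}^n\frac{s_j}2x_j.$$
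All coefficients here have absolute value at most $n$. Expanding the squares in $q$ gives
$$R_1(s,a,b)=(-1)^{a_s}\sum_{j,l=0}^nc_{jl}(s,a,b)\,x_jx_l,\qquad|c_{jl}|\le8\beta n^2,\tag{21}$$
where the coefficients $c_{jl}$ can be computed without knowing $\omega$.

To simulate one step, draw an LPN sample $(s',Y)$ and independent uniform indices $j,l\in\{0,\dots,n\}$. Reveal only the state $s=s'\oplus e_j\oplus e_l$, where $e_0=0$ and $e_1,\dots,e_n$ are the standard basis vectors. This state is uniform and independent of $(j,l)$ and of the noise $\xi$. The label satisfies
$$Y=(-1)^{a_s}x_jx_l\,\xi.$$
After the algorithm selects $(a,b)$, return a random sign with mean $2(n+1)^2c_{jl}(s,a,b)Y$. This number lies in $[-1,1]$ by the choice of $\beta$. Averaging over $j$, $l$, and $\xi$ gives exactly (21). The simulated trajectory therefore has the law of the game.

**Recovering the Secret.** Suppose the output $\hat\pi$ has Nash gap at most $2^{-10}n^{-4}=\beta/16$. Player 1 can earn zero by copying $\hat\pi^2$, and player 2 can deviate to $\bar\pi$. With $s$ uniform and $a\sim\hat\pi^1(s)$, identity (20) gives
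$$\frac\beta{16}\ge\mathrm{NG}(\hat\pi)\ge-\mathbb E\,q(s,a)\ge\beta\,\mathbb P(a\ne a_s)-\tau\beta n^2.$$
Hence $\mathbb P(a\ne a_s)\le1/8$.

For uniform $s$, sample actions from $\hat\pi^1$ at $s$ and at $s\oplus e_j$. Their sum equals $\omega_j$ modulo $2$ with probability at least $3/4$. A majority of $O(\log n)$ independent repetitions for each $j$ recovers all of $\omega$ with probability at least $9/10$. The overall success probability is at least $3/5$, and the running time is $\mathsf T\cdot\operatorname{poly}(n)$. ∎
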